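# Sharp Conditions for Lazy Training with General Losses and ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a lazily trained model follows its linearization when nothing is assumed about the conditioning of its Neural Tangent Kernel (NTK). For the square loss, Boix-Adserà and Littwin showed that an output scale $\alpha\asymp T$ is necessary and sufficient up to time $T$. They asked whether a polynomial scale suffices for other losses, for which the known requirement was exponential. We prove that it does exactly when the loss is convex. For the cross-entropy loss there are two sharp thresholds: $\alpha\asymp T$ for the predicted probabilities and $\alpha\asymp T^{3/2}$ for the logits. The upper bounds hold for gradient descent with any step size below the stability threshold, and they fail above it. Finally, for deep ReLU networks of width $m$, the worst-case lifetime of the approximation under gradient flow is $m^{1/4}$, up to logarithmic factors.

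## 1 Introduction

Neural networks are trained by gradient methods on non-convex objectives, and much of what is known about this process comes from linearization. Jacot et al. (2018) showed that a wide network evolves like a kernel method whose kernel is the NTK. Chizat et al. (2019) traced this behavior to scaling: any smooth model follows its linearization once its output is multiplied by a large factor $\alpha$. For a network of width $m$, this factor is $\sqrt m$.

To use the approximation, one must know how large $\alpha$ has to be for a given training time $T$. For a strongly convex loss and a well-conditioned kernel matrix, one value of $\alpha$ serves for all times. But the smallest eigenvalue of the kernel matrix can be arbitrarily small, for instance when two inputs are close. This makes bounds without conditioning assumptions desirable.

Boix-Adserà and Littwin (2023) obtained the sharp bound of this kind for smooth models trained by gradient flow on the square loss. For other losses, including cross-entropy, the available bound required $\alpha$ exponential in $T$. They asked whether polynomial dependence is possible, and they also left open the cases of finite step sizes and ReLU activations. This paper answers these three questions.

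A related argument is that of Yu, Tian and Chen (2025), who proved that the empirical NTK of a classifier cannot stay near its limit forever. With the loss as a Lyapunov function, a lower bound on the smallest eigenvalue forces the logits to run away while the residuals vanish. The architecture then makes this motion incompatible with a frozen kernel. Two of our lower bounds resemble this argument, at finite times. A runaway logit exerts almost no force, so its error goes uncorrected, and this produces the exponent $3/2$. For ReLU networks, we combine an eigenvalue and Lyapunov step like theirs with a bound on the *difference* of two logits, and this produces the exponent $1/4$.

### 1.1 Related Work

Du et al. (2019), Lee et al. (2019) and Lai et al. (2023) control wide networks for all times under the square loss, at widths that depend on the smallest eigenvalue. Plenk et al. (2026) identify conditions under which wide classifiers remain lazy. The bounds below are instead uniform over all samples.

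Convexity of the loss has been used in the NTK regime in two ways. Cao and Gu (2019), Ji and Telgarsky (2020) and Ji et al. (2021) compare the risk of the network with that of a fixed reference predictor. Richards and Kuzborskij (2021) and Taheri and Thrampoulidis (2024), following Hardt et al. (2016), compare runs on neighboring samples through the near non-expansiveness of gradient steps. Our parameter estimate is an argument of the second type, applied to the model and its linearization. The sharp estimate at the final time needs an additional step.

The bound on the distance traveled by the parameters is from Chizat et al. (2019). The counting of ReLU units that change sign follows Allen-Zhu et al. (2019), and Boix-Adserà and Littwin suggested such near-linearity estimates as a route to the ReLU case. Bounding gradients from below through units that separate two inputs goes back to Li and Liang (2018).

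### 1.2 Main Content and Contributions

The table gives the scale $\alpha$ needed in the worst case to keep the error small up to time $T$. Here $D$ is the Bregman divergence of the loss between the two predictions. For cross-entropy it is their mean Kullback–Leibler divergence.

| Model | Loss | Error | Scale | Result |
|---|---|---|---|---|
| smooth | square | outputs | $T$ | Boix-Adserà and Littwin |
| smooth | convex (tight for cross-entropy) | $D$ | $T$ | Theorems 1, 2 |
| smooth | convex (tight for cross-entropy) | outputs | $T^{3/2}$ | Theorems 1, 2 |
| smooth | any non-convex | outputs | $e^{\Omega(T)}$ | Theorem 3 |
| deep ReLU | square or cross-entropy | $D$ | $T^2$, up to logarithms | Theorem 4 |

Section 2 fixes the setting, and Section 3 describes the linearized model and the kernel estimates. Section 4 states the results, Section 5 outlines the proofs, and Section 6 discusses what remains open. Complete proofs are in the appendices.

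## 2 Preliminaries

### 2.1 Basic Settings and Notations

There are $n$ samples, with weights $\pi_i>0$ summing to one. The vector of outputs lies in the space $\mathcal H$ with inner product $\langle f,f'\rangle=\sum_i\pi_i f_i\cdot f_i'$. Gradients and adjoints on $\mathcal H$ refer to this inner product, and matrices carry the operator norm. The letters $c,C$ denote positive constants that may change from line to line.

A model is a map $F:\mathbb R^P\to\mathcal H$ with Jacobian $J(v)$, and a loss is a function $R:\mathcal H\to[0,\infty)$. Training starts at $v_0=0$. We write

$$f_t=F(v_t),\qquad R_t=R(f_t),\qquad u_t=\nabla R(f_t),\qquad J_t=J(v_t),\qquad g_t=J_t^*u_t,$$

and call $u_t$ the residual. Gradient flow is $\dot v_t=-g_t$. Gradient descent is $v_{t+\eta}=v_t-\eta g_t$, with all times multiples of $\eta$. Along the flow, the chain rule and the Cauchy–Schwarz inequality give

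$$\dot R_t=-\|g_t\|^2,\qquad \|v_t\|\le\sqrt{tR_0}.\tag{2.1}$$

### 2.2 Models and Losses

**Rescaled smooth model.** Chizat et al. (2019) train a model $h$ by $\dot w=-\alpha^{-2}\nabla_wR(\alpha h(w))$. This is the flow above for $F(v)=\alpha h(w_0+v/\alpha)$. The Jacobian of $F$ has Lipschitz constant

$$\mu=\mathrm{Lip}(Dh)/\alpha .$$

**Fully connected network.** For $x$ in the unit ball of $\mathbb R^d$, set $a^{(0)}=x$ and, for $1\le l\le L$,

$$z^{(l)}=W^{(l)}a^{(l-1)}+b^{(l)},\qquad a^{(l)}=\sqrt{2/m}\,\sigma(z^{(l)}),\qquad f(x;\theta)=W^{(L+1)}a^{(L)}.\tag{2.2}$$

Here $\sigma$ is the ReLU, the hidden layers have width $m$, and the output is scalar. The entries of $\theta_0$ are independent standard Gaussians. The model is $F(v)=(f(x_i;\theta_0+v))_{i\le n}$.

Derivatives are computed by backpropagation. At a unit with zero preactivation we allow either value $\sigma'(0)\in\{0,1\}$, and we allow convex combinations of the resulting gradients. A gradient flow is an absolutely continuous curve that satisfies the equation almost everywhere for some such choice. Solutions exist (Aubin and Cellina, 1984), and our results hold for all of them. The chain rule holds almost everywhere along absolutely continuous curves, because an absolutely continuous function has derivative zero almost everywhere on its zero set. In particular, (2.1) remains valid.

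**Loss function.** Theorem 1 allows any convex $R$ that is $\beta$-smooth, meaning that $\nabla R$ is $\beta$-Lipschitz. This includes multi-class cross-entropy. For labels $y_i\in\{0,1\}$, the square loss and the binary cross-entropy are

$$\sum_i\tfrac{\pi_i}2(f_i-y_i)^2\qquad\text{and}\qquad\sum_i\pi_i\log\big(1+e^{-(2y_i-1)f_i}\big).$$

They have $\beta=1$ and $\beta=1/4$. In both cases $u_i=p(f_i)-y_i$, where $p$ is the identity or the sigmoid, respectively.

## 3 Neural Tangent Kernel

### 3.1 The NTK Approximation: A Brief Overview

The empirical NTK is $K_t=J_tJ_t^*$, and the outputs of the flow satisfy $\dot f_t=-K_tu_t$. The NTK approximation replaces $F$ by $\bar F(v)=F(0)+J_0v$ and trains it by the same algorithm. Bars denote the quantities of this second run, so $\dot{\bar f}_t=-K_0\bar u_t$. For cross-entropy this is kernel logistic regression.

We measure the error by $\|f_t-\bar f_t\|$ and by

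$$D_t=R(f_t)-R(\bar f_t)-\langle\bar u_t,f_t-\bar f_t\rangle .$$

For the square loss, $D_t=\frac12\|f_t-\bar f_t\|^2$. For cross-entropy, $D_t=\sum_i\pi_i\,\mathrm{KL}(\bar p_i\,\|\,p_i)$, where $\bar p_i$ and $p_i$ are the predicted label distributions.

**Definition 1 (Near-linearity).** The model is $(r,\gamma)$-near-linear if, whenever $\|v\|,\|v'\|\le r$, every allowed Jacobian satisfies

$$\|J(v)-J_0\|\le\gamma,\qquad \|F(v)-F(v')-J_0(v-v')\|\le\gamma\|v-v'\|.$$

For both models of Section 2.2, the second inequality follows from the first by integrating along a segment.

### 3.2 The Empirical NTK of ReLU Networks

The next two propositions concern the network (2.2) and are proved in Appendix B. Their constants depend only on $L$ and $d$, and $m\ge C$.

**Proposition 1 (Derivatives near initialization).**

(i) With probability at least $1-Ce^{-cm}$, we have $\|\nabla_\theta f(x;\theta)\|\le C$ for all inputs $x$ and all $\|\theta-\theta_0\|\le\sqrt m$.

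(ii) Fix an input $x$ and $\omega\in[m^{-1/2},1]$. With probability at least $1-Cm^{-2}$, for all $\|\theta-\theta_0\|\le\omega\sqrt m$ and all inputs $x'$ with $\|x'-x\|\le\omega$,

$$\|\nabla_\theta f(x';\theta)-\nabla_\theta f(x;\theta_0)\|\le C\omega^{1/3}\sqrt{\log m},\tag{3.1}$$

$$|\partial_1f(x';\theta)|\le C\sqrt m\,\omega^{2/3}\log m,\tag{3.2}$$

where $\partial_1$ is the derivative in the first input coordinate.

**Proposition 2 (Positive definiteness at two close points).** Take the inputs $x_1=\varepsilon e_1$ and $x_2=0$ with equal weights, where $0<\varepsilon\le1$. With probability at least $1-Ce^{-c\varepsilon m}$, we have $\lambda_{\min}(K_0)\ge c\varepsilon$.

## 4 Main Results

### 4.1 Validity for Convex Losses

**Theorem 1 (Approximation without conditioning).** Let $R$ be convex and $\beta$-smooth. Fix $T>0$, $s\in(0,1]$ and $\Lambda\ge\|J_0\|$. Train by gradient flow, or by gradient descent with $\eta\beta\Lambda^2\le2-s$. Suppose that the model is $(r,\gamma)$-near-linear, with

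$$r=7\sqrt{TR_0/s}\qquad\text{and}\qquad\kappa:=\gamma\sqrt{\beta T}\le s/8 .$$

Then, with $C$ depending only on $s$,

$$\|v_T-\bar v_T\|\le C\kappa\sqrt{TR_0},\qquad \|f_T-\bar f_T\|\le C\kappa\big(1+\Lambda\sqrt{\beta T}\big)\sqrt{R_0/\beta},\qquad D_T\le C\kappa R_0 .$$

Neither $n$ nor the smallest eigenvalue of $K_0$ appears. For a smooth model we take $\gamma=\mu r$ and also use $D_T\le\frac\beta2\|f_T-\bar f_T\|^2$.

**Corollary 1 (Polynomial rescaling suffices).** Let the loss and the algorithm be as in Theorem 1, and let $J$ be $\mu$-Lipschitz on the ball of radius $r$. There are $c,C$, depending only on $s$, $\beta$ and an upper bound for $R_0$, such that $\mu T\le c$ implies

$$\|f_T-\bar f_T\|\le C\mu T\,(1+\Lambda\sqrt T),\qquad D_T\le C\min\{\mu T,\ (\mu T)^2(1+\Lambda^2T)\}.$$

### 4.2 Sharpness of the Bounds and of the Assumptions

For the square loss, Boix-Adserà and Littwin prove $\|f_T-\bar f_T\|\le6\mu TR_0$, with no factor $\Lambda\sqrt T$. That stronger statement is false for cross-entropy, where both bounds of Corollary 1 are attained.

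**Theorem 2 (Sharpness for cross-entropy).** Let $0<\mu T\le1/2$ and $\Lambda^2T\ge2$. For each of the inequalities

$$\text{(a)}\quad\|f_T-\bar f_T\|\ge c\,\mu\Lambda T^{3/2},\qquad\qquad\text{(b)}\quad D_T\ge c\min\{\mu T,\ (\mu T)^2\Lambda^2T\},$$

there is a model with one parameter and two samples whose gradient flow on the binary cross-entropy satisfies it. The model has a $\mu$-Lipschitz Jacobian, $\|J_0\|\le\Lambda$ and $R_0\le\log2$. The constant $c$ is absolute.

Thus, when $T\ll\alpha\ll T^{3/2}$, the linearized model always predicts the probabilities correctly, while its logit error can tend to infinity.

**Theorem 3 (Convexity and stable steps are necessary).** Give three samples equal weights and the same scalar loss $\ell$. Consider either of these settings:

(a) $\ell\in C^2(\mathbb R)$ is non-negative and not convex, $\Lambda=1$, and training is by gradient flow.

(b) $\ell(z)=\log(1+e^{-z})$, and training is by gradient descent with $\eta\beta\Lambda^2>2$, where $\beta=1/4$.

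For every small $\mu>0$ there is a model with a $\mu$-Lipschitz Jacobian and $\|J_0\|\le\Lambda$ such that

$$\|f_t-\bar f_t\|\ge c\quad\text{and}\quad\|u_t-\bar u_t\|\ge c\qquad\text{for some }t\le C\log(1/\mu).$$

The constants and the initial outputs do not depend on $\mu$.

Hence, among non-negative $C^2$ scalar losses with bounded second derivative, a scale polynomial in $T$ suffices for all smooth models if and only if the loss is convex.

### 4.3 Lifetime of the Approximation for ReLU Networks

**Theorem 4 (The horizon $m^{1/4}$).** Train the network (2.2) on the square loss or the binary cross-entropy. Fix $\nu\in(0,1)$. There are $c,C$, depending only on $L,d,\nu$, such that the following holds for $m\ge C$.

(a) Let $T\ge1$ satisfy $\xi:=(T^4\log^3m/m)^{1/6}\le c$. Fix any inputs, labels and weights. With probability at least $1-\nu$, gradient flow and gradient descent with $\eta\le c$ satisfy

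$$\sup_{t\le T}D_t\le C\xi,\qquad \sup_{t\le T}\|f_t-\bar f_t\|\le C\sqrt T\,\xi .$$

(b) Let $Cm^{1/4}\log^{3/2}m\le T\le cm$. There is a deterministic sample of two distinct points for which, with probability at least $1-\nu$, every gradient flow has $D_T\ge1/128$.

In terms of $\alpha=\sqrt m$, ReLU networks need $\alpha\approx T^2$, whereas smooth models need only $\alpha\approx T$. At the earliest time covered by (b), estimate (3.1) still gives $\sup_{t\le T}\|K_t-K_0\|\to0$ as $m\to\infty$. The approximation therefore breaks down before the kernel has visibly moved.

## 5 Proof Sketch

For Theorem 1, convexity makes the linearized dynamics non-expansive. Errors in the parameters therefore add up without being amplified, which gives the first two bounds.

For the third bound, we compare the two Lyapunov functions through $E_t=R_t-\bar R_t$. On $[T/2,T]$, the linearized run has speed at most of order $\sqrt{R_0/T}$. When the true run is much faster than this, it loses more loss per unit time, so $E_t$ decreases. At all other times, convexity bounds $E_t$ by the speed times the parameter error, up to a term of the same order. Both cases give $E_T\le C\kappa R_0$.

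For Theorem 2, a quadratic term makes the true run lead the linearized one by a time of order $\mu T^2$. A second sample records this lead. In (a) its logit runs away. In (b) it reaches the decision boundary exactly at time $T$.

For Theorem 4(b), take two inputs with opposite labels at distance $\varepsilon\asymp1/T$. Proposition 2 and the Lyapunov argument force the linearized model to separate them by time $T$. The true parameters move only $O(\sqrt T)$, so by (3.2) the two true outputs differ by at most $Cm^{1/6}T^{-2/3}\log m$. These conclusions are incompatible with a small $D_T$ once $T$ exceeds $m^{1/4}$ by a logarithmic factor.

## 6 Discussion

**Conclusion.** Convexity of the loss and stability of the step size give lazy training a polynomial lifetime, and neither condition can be dropped. Cross-entropy behaves like the square loss in the threshold for its probabilities, but not in the threshold for its logits. The kink of the ReLU shortens the worst-case lifetime from $\alpha$ to about $\sqrt\alpha$.

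**Limitation and Future Work.** The two parts of Theorem 4 differ by a power of $\log m$, and part (b) is proved for gradient flow only. For the cross-entropy *logits* of ReLU networks, our results place the horizon between $m^{1/7}$ and $m^{1/4}$, up to logarithms, and do not determine it. We do not treat stochastic gradients. Boix-Adserà and Littwin also ask for the dynamics just beyond the lazy regime, and that question is not addressed here.

## A Further Notations

Write $d_t=v_t-\bar v_t$ and $E_t=R_t-\bar R_t$. A non-negative, convex, $\beta$-smooth loss satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\|u_t\|^2\le2\beta R_t,\qquad \|u_t-\bar u_t\|^2\le\beta\langle u_t-\bar u_t,f_t-\bar f_t\rangle,\qquad \|u_t-\bar u_t\|^2\le2\beta D_t.\tag{A.1}$$

The function $R\circ\bar F$ is convex and $\beta\Lambda^2$-smooth. Its gradient flow is therefore non-expansive, and so is its gradient step when $\eta\beta\Lambda^2\le2$. Comparing the linearized run with its own time shift shows that $\|\bar g_t\|$ is non-increasing.

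## B The Empirical NTK of ReLU Networks

### B.1 Derivatives near Initialization

*Proof of Proposition 1.* With probability at least $1-Ce^{-cm}$, all initial weight matrices and bias vectors have norm at most $3\sqrt m$. We work on this event.

Let $G^{(l)}$ be the diagonal matrix of the values $\sigma'(z^{(l)})\in\{0,1\}$. It suffices to treat such choices, since the claimed bounds pass to convex combinations. Define the backward vectors by

$$\phi^{(L+1)}=1,\qquad \psi^{(l)}=W^{(l+1)\top}\phi^{(l+1)},\qquad \phi^{(l)}=\sqrt{2/m}\,G^{(l)}\psi^{(l)},$$

and the forward tangent vectors by

$$\zeta^{(1)}=W^{(1)}e_1,\qquad\zeta^{(l+1)}=\sqrt{2/m}\,W^{(l+1)}G^{(l)}\zeta^{(l)} .$$

Then $\nabla_{b^{(l)}}f=\phi^{(l)}$, $\nabla_{W^{(l)}}f=\phi^{(l)}a^{(l-1)\top}$ and $\partial_1f=\zeta^{(L+1)}$. For $\|\theta-\theta_0\|\le\sqrt m$, induction over the layers gives

$$\|a^{(l)}\|,\|\phi^{(l)}\|\le C,\qquad\|\psi^{(l)}\|,\|\zeta^{(l)}\|\le C\sqrt m .$$

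This proves (i).

For (ii), a subscript $0$ denotes the value at $(x,\theta_0)$, and $\Delta$ denotes the change on passing to $(x',\theta)$. Put $\chi=\omega^{1/3}\sqrt{\log m}$, so that $\omega\le\min(\chi,\chi^2)$.

**Step 1: few gates change.** Induction gives $\|\Delta a^{(l)}\|\le C\omega$ and $\|\Delta z^{(l)}\|\le C\omega\sqrt m$. Given the earlier layers, the coordinates of $z_0^{(l)}$ are independent centered Gaussians of variance at least one. By Chernoff's bound, at most $2\omega^{2/3}m$ of them lie in $[-\omega^{2/3},\omega^{2/3}]$, except with probability $e^{-cm^{2/3}}$. At most $C\omega^{2/3}m$ coordinates of $\Delta z^{(l)}$ exceed $\omega^{2/3}$ in absolute value. Hence $\Delta G^{(l)}$ has at most $C\omega^{2/3}m$ nonzero entries.

**Step 2: these coordinates carry little mass.** Each coordinate of $\psi_0^{(l)}$ is a centered Gaussian given the hidden layers. Each coordinate of $\zeta_0^{(l)}$, for $l\le L+1$, is a centered Gaussian given the layers before $l$. The conditional variances are at most $C$ whenever the conditioning layers obey the norm bounds above. So, except with probability $Cm^{-2}$, all these coordinates are at most $C\sqrt{\log m}$ in absolute value. By Step 1,

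$$\|\Delta G^{(l)}\psi_0^{(l)}\|+\|\Delta G^{(l)}\zeta_0^{(l)}\|\le C\chi\sqrt m .$$

Now use $\Delta(G\psi)=\Delta G\,\psi_0+G\,\Delta\psi$, and the same identity for $\zeta$, in the two recursions. Induction gives $\|\Delta\phi^{(l)}\|\le C\chi$ and $\|\Delta\zeta^{(l)}\|\le C\chi\sqrt m$. The first bound proves (3.1). The second gives $\|\Delta G^{(l)}\zeta^{(l)}\|\le C\chi\sqrt m$.

**Step 3: the input derivative gains a second factor $\chi$.** Let $S_l=\langle\phi_0^{(l)},\Delta\zeta^{(l)}\rangle$. Then $|S_1|\le C\omega\sqrt m$ and $S_{L+1}=\Delta\partial_1f$. Insert

$$\Delta(WG\zeta)=\Delta W\,G\zeta+W_0\,\Delta G\,\zeta+W_0G_0\,\Delta\zeta$$

into $S_{l+1}$. The last term reproduces $S_l$, so

$$S_{l+1}-S_l=\sqrt{2/m}\,\Big(\langle\phi_0^{(l+1)},\Delta W^{(l+1)}G^{(l)}\zeta^{(l)}\rangle+\langle\psi_0^{(l)},\Delta G^{(l)}\zeta^{(l)}\rangle\Big).$$

The first inner product is at most $C\omega m$ in absolute value. The entries of $\Delta G^{(l)}$ lie in $\{0,\pm1\}$, so the second is at most

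$$\|\Delta G^{(l)}\psi_0^{(l)}\|\,\|\Delta G^{(l)}\zeta^{(l)}\|\le C\chi^2m .$$

Summing over $l$ gives $|\Delta\partial_1f|\le C\chi^2\sqrt m$. Together with $|\zeta_0^{(L+1)}|\le C\sqrt{\log m}$, this proves (3.2). ∎

### B.2 Positive Definiteness at Two Close Points

*Proof of Proposition 2.* At initialization, let $\delta_l=\|a^{(l)}(x_1)-a^{(l)}(x_2)\|$, so that $\delta_0=\varepsilon$. Given the earlier layers, the preactivations $(Z_1,Z_2)$ of the units of layer $l$ at the two inputs are independent centered Gaussian pairs, with $Z_1-Z_2\sim\mathcal N(0,\delta_{l-1}^2)$. The identity $z=\sigma(z)-\sigma(-z)$ and the symmetry of the pair give

$$\mathbb P\big(|\sigma(Z_1)-\sigma(Z_2)|\ge\delta_{l-1}/2\big)\ge\tfrac12\,\mathbb P\big(|Z_1-Z_2|\ge\delta_{l-1}\big)\ge c .$$

By Chernoff's bound, $\delta_l\ge c\delta_{l-1}$ except with probability $e^{-cm}$. Thus $\delta_{L-1}\ge c\varepsilon$.

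The two vectors $(a^{(L-1)}(x_i),1)$ have norm at most $C$ and span a parallelogram of area at least $\delta_{L-1}$. Their angle is therefore at least $c\varepsilon$. Let $I_1$ be the set of units $j$ of layer $L$ with $Z_1>0>Z_2$ and $|W_j^{(L+1)}|\ge1$, and define $I_2$ symmetrically. The probability of $Z_1>0>Z_2$ is the angle divided by $2\pi$. Hence $|I_1|,|I_2|\ge c\varepsilon m$, except with probability $Ce^{-c\varepsilon m}$.

Keeping only the derivatives with respect to the biases of these units, we obtain for every $u\in\mathcal H$

$$\|J_0^*u\|^2\ge\frac1{2m}\big(|I_1|u_1^2+|I_2|u_2^2\big)\ge c\varepsilon\|u\|^2 .\qquad∎$$

## C Validity for Convex Losses

We prove Theorem 1. Multiplying the inner product of $\mathcal H$ by $\beta$ leaves both runs unchanged and reduces the statement to $\beta=1$. Assume $R_0>0$, since otherwise nothing moves. Put $\rho=\sqrt{R_0/T}$, so that $\gamma\sqrt{R_0}=\kappa\rho$. Whenever $\|v_t\|\le r$, near-linearity gives

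$$\|f_t-\bar f_t-J_0d_t\|\le\gamma r.\tag{C.1}$$

### C.1 Gradient Flow

**Step 1: parameters and outputs.** By (2.1) and (A.1), we have $\|v_t\|\le r$ and $\|u_t\|,\|\bar u_t\|\le2\sqrt{R_0}$ on $[0,T]$. Write $q_t=u_t-\bar u_t$. Then

$$\dot d_t=-J_0^*q_t-(J_t-J_0)^*u_t .$$

By (A.1) and (C.1), $\langle J_0d_t,q_t\rangle\ge\|q_t\|^2-\gamma r\|q_t\|$. Therefore

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|d_t\|^2\le\tfrac14\gamma^2r^2+2\gamma\sqrt{R_0}\,\|d_t\| .$$

The supremum $d_*$ of $\|d_t\|$ on $[0,T]$ thus satisfies $d_*^2\le\frac12T\gamma^2r^2+4T\gamma\sqrt{R_0}\,d_*$. It follows that

$$\sup_{t\le T}\|d_t\|\le C\kappa\sqrt{TR_0}=C\kappa R_0/\rho.\tag{C.2}$$

Together with (C.1), this proves the first two bounds.

**Step 2: small speed gives a small gap.** Convexity gives $E_t\le\langle u_t,f_t-\bar f_t\rangle$. Also $\|J_0^*u_t\|\le\|g_t\|+2\kappa\rho$. Hence (C.1) and (C.2) yield

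$$E_t\le C\kappa R_0\big(1+\|g_t\|/\rho\big),\qquad|\langle\bar u_t,f_t-\bar f_t\rangle|\le C\kappa R_0\big(1+\|\bar g_t\|/\rho\big).\tag{C.3}$$

**Step 3: large speed decreases the gap.** The linearized speed is non-increasing, so (2.1) gives $\|\bar g_t\|^2\le R_0/t\le2\rho^2$ on $[T/2,T]$. Call $t\in[T/2,T]$ *slow* if $\|g_t\|\le2\rho$. Since $\int_0^T\|g_t\|^2\,\mathrm dt\le R_0$, the slow times have positive measure. Let $t_*$ be their essential supremum.

By (C.3) and continuity, $E_{t_*}\le C\kappa R_0$. For almost every $t\in(t_*,T)$, we have $\dot E_t=\|\bar g_t\|^2-\|g_t\|^2\le0$. Hence $E_T\le C\kappa R_0$. Finally, the second inequality in (C.3) gives

$$D_T=E_T-\langle\bar u_T,f_T-\bar f_T\rangle\le C\kappa R_0 .\qquad∎$$

### C.2 Gradient Descent

Index the iterates by $k=0,\dots,N$, where $T=N\eta$. Since $\eta\gamma^2\le\kappa^2$ and $\kappa\le s/8$,

$$\eta(\Lambda+\gamma)^2\le(\sqrt{2-s}+\kappa)^2\le2-s/2 .$$

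**Step 1: approximate descent.** Suppose that $\|v_k\|,\|v_{k+1}\|\le r$. Then $f_{k+1}-f_k$ has norm at most $\eta(\Lambda+\gamma)\|g_k\|$, and it differs from $-\eta J_kg_k$ by at most $2\gamma\eta\|g_k\|$. Smoothness of $R$, Young's inequality and (A.1) give

$$\begin{aligned}R_{k+1}&\le R_k-\tfrac s4\eta\|g_k\|^2+2\gamma\eta\|g_k\|\|u_k\|\\&\le R_k-\tfrac s8\eta\|g_k\|^2+\tfrac{16}s\eta\gamma^2R_k.\end{aligned}\tag{C.4}$$

We have $\frac{16}sN\eta\gamma^2=\frac{16}s\kappa^2\le\frac14$. So, if $v_0,\dots,v_k$ lie in the ball, then

$$R_k\le2R_0,\qquad\sum_{j<k}\eta\|g_j\|^2\le12R_0/s,\qquad\|v_k\|\le\sqrt{12TR_0/s}.\tag{C.5}$$

The next step has length at most $2\eta(\Lambda+\gamma)\sqrt{R_0}\le3\sqrt{TR_0}$, so $\|v_{k+1}\|\le r$. By induction, (C.4) and (C.5) hold throughout.

For the linearized run, the descent lemma and convexity give

$$\tfrac s2\eta\|\bar g_k\|^2\le\bar R_k-\bar R_{k+1}\le\eta\|\bar g_k\|^2 .$$

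Its speed is non-increasing, so $\|\bar g_k\|^2\le4\rho^2/s$ for $k\ge\lfloor N/2\rfloor$.

**Step 2: parameters and outputs.** With $q_k=u_k-\bar u_k$, the lower bound on $\langle J_0d_k,q_k\rangle$ from C.1 and the step size condition give

$$\|d_k-\eta J_0^*q_k\|^2\le\|d_k\|^2-s\eta\|q_k\|^2+2\eta\gamma r\|q_k\|\le\|d_k\|^2+\eta\gamma^2r^2/s .$$

The remaining term of $d_{k+1}$ has norm at most $2\eta\gamma\sqrt{R_0}$. By induction,

$$\|d_k\|\le\gamma r\sqrt{k\eta/s}+2k\eta\gamma\sqrt{R_0}.$$

This is (C.2). The output bound and (C.3) follow as before.

**Step 3: the last iterate.** Call $k\in[\lfloor N/2\rfloor,N-1]$ *slow* if $\|g_k\|\le8\rho/s$. By (C.5), a slow index exists. If an index $j$ in this range is not slow, then (C.4) gives

$$R_j-R_{j+1}\ge(8-32\kappa^2)\eta\rho^2/s\ge4\eta\rho^2/s\ge\bar R_j-\bar R_{j+1},$$

so $E_{j+1}\le E_j$. For the last slow index $k$, we therefore have $E_N\le E_{k+1}$. Moreover,

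$$\|g_{k+1}\|\le\|g_k\|+\|J_{k+1}^*(u_{k+1}-u_k)\|+\|(J_{k+1}-J_k)^*u_k\|\le3\|g_k\|+4\kappa\rho\le C\rho .$$

Now (C.3) gives $E_N\le C\kappa R_0$, and then $D_T\le C\kappa R_0$. ∎

## D Sharpness for Smooth Models

### D.1 Cross-Entropy

*Proof of Theorem 2.* Give both samples the label $1$. Put $a=\mu T$, $x=v/\sqrt T$, $\tau=t/T$ and $S(z)=1/(1+e^z)$. The first output is

$$F_1=v/\sqrt T+\mu v^2/2=x+ax^2/2 .$$

The second output $F_2$ will be affine, so the Jacobian is $\mu$-Lipschitz. In the time $\tau$, the flow is $x'=V_a(x)$ and the linearized flow is $\bar x'=V_0(\bar x)$, where

$$V_a(x)=\pi_1(1+ax)\,S(x+ax^2/2)+B(x),\qquad B(x)=\pi_2\,S(F_2)\,\partial_xF_2 .$$

**Construction for (a).** Take $\pi_1=\pi_2=\frac12$ and $F_2=\lambda x$, with $\lambda=\Lambda\sqrt T$. Then $\|J_0\|^2=(1+\lambda^2)/(2T)\le\Lambda^2$. For $x>0$,

$$0\le B(x)\le\tfrac12\lambda e^{-\lambda x}\le1/(2ex).$$

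While $\bar x\le1$, this gives $(\bar x^2)'\le\frac12+\frac1e<1$. Hence $X:=\bar x(1)\le1$.

**Construction for (b).** Take $\lambda=\min(1/a,\Lambda^2T)$, $\pi_2=1/(100\lambda)$ and $F_2=\lambda(X-x)$, where $X\in[0,1]$ is chosen below. Then $\|J_0\|^2\le(1+\lambda/100)/T\le\Lambda^2$ and $-\frac1{100}\le B\le0$.

In both constructions, $\pi_1\ge\frac12$ and $R_0\le\log2$. Since $F_1\le3$ on $[0,2]$,

$$V_a,\ V_0\ \ge\ \tfrac12S(3)-\tfrac1{100}>\tfrac1{100}\qquad\text{on }[0,2].\tag{D.1}$$

In (b), the linearized flow reaches $X$ at time $\int_0^X\mathrm dx/V_0$. This time is continuous in $X$ and vanishes at $X=0$. It is at least $2$ at $X=1$, because $V_0\le\frac12$. Choose $X$ so that it equals $1$. In both constructions we now have $\bar x(1)=X\in[\frac1{100},1]$.

**The true run is ahead.** For $0\le x\le1$, the inequality $S(x+h)\ge(1-h)S(x)$ for $h\ge0$ gives

$$(1+ax)S(x+ax^2/2)\ge(1+ax)(1-ax/2)S(x)\ge(1+ax/4)S(x).$$

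Thus $V_a-V_0\ge cax$ on $[0,1]$. Both speeds are at most an absolute constant on $[X/2,X]$. The true run therefore reaches $X$ earlier than the linearized run by

$$\int_0^X\frac{V_a-V_0}{V_aV_0}\,\mathrm dx\ge ca .$$

By (D.1), it follows that $x(1)-X\ge ca$.

In (a), the second outputs differ by at least $c\lambda a=c\mu\Lambda T^{3/2}$. In (b), the second linearized output is $0$, and the true one is some $z\le-c\lambda a$. Since $\lambda a\le1$,

$$D_T\ge\pi_2\log\cosh(z/2)\ge c\lambda a^2=c\min(a,\ a^2\Lambda^2T).\qquad∎$$

### D.2 Non-Convex Losses and Unstable Steps

*Proof of Theorem 3.* Write the parameter as $v=(x,w)\in\mathbb R^2$.

**Part (a).** Choose $z\in\mathbb R$ and $a,\delta>0$ such that $\ell''\le-a$ on $I=[z-\delta,z+\delta]$ and $\ell'(z)\ne0$. This is possible because $\ell'$ is strictly decreasing on some interval. Set

$$F(x,w)=\big(z+x+\mu w^2/2,\ \ z-x,\ \ z+w\big).$$

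Then $\|J_0\|\le1$. In the linearized run $\bar x\equiv0$, so the first two outputs stay at $z$.

Consider the true run until $F_1$ or $F_2$ first reaches the boundary of $I$. By the mean value theorem,

$$\dot x=a_t\,(2x+\mu w^2/2)\quad\text{with }a_t\ge a/3,\qquad 3\dot w=-\ell'(z+w)-\mu w\,\ell'(F_1).$$

The second equation gives $|w_t|\ge ct$ for $t\le t_0$, with $c,t_0$ independent of $\mu\le1$. The forcing in the first equation is non-negative. Variation of constants therefore gives $x_t\ge c\mu e^{2a(t-t_0)/3}$ for $t\ge t_0$. Hence the boundary is reached by time $C\log(1/\mu)$. At that time one output differs from its linearized value by $\delta$, and its residual differs by at least $a\delta$.

**Part (b).** Let $\lambda^2=3\Lambda^2/2$ and consider the linear model $(\lambda x,-\lambda x,\lambda w)$, whose Jacobian has norm $\Lambda$. Its iterates satisfy $\bar x_k=0$ and $0=\bar w_0<\bar w_1<\cdots$. Choose a smooth function $\varphi$ with compact support in $(0,\bar w_2)$, with $|\varphi''|\le1$, and equal to a positive constant near $\bar w_1$. Set

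$$F(x,w)=\big(\lambda x+\mu\varphi(w),\ -\lambda x,\ \lambda w\big).$$

Since $\varphi'$ vanishes at every $\bar w_k$, we have $w_k=\bar w_k$ for all $k$. The perturbation acts only at $k=1$, and it gives $c\mu\le|x_2|\le C\mu$. From then on, $z_k=\lambda x_k$ obeys

$$z_{k+1}=z_k-\tfrac12\eta\Lambda^2\tanh(z_k/2).$$

The derivative of this map at $0$ is $1-\eta\Lambda^2/4<-1$. Thus $|z_k|\ge c$ for some $k\le C\log(1/\mu)$, and both conclusions follow. ∎

## E Lifetime of the Approximation for ReLU Networks

*Proof of Theorem 4.* Given the hidden layers, $f(x_i;\theta_0)$ is a centered Gaussian with variance $\|a^{(L)}(x_i)\|^2$. These variances are all at most $C$, except with probability $Ce^{-cm}$. By Markov's inequality, $R_0\le C$ with probability at least $1-\nu/2$, where $C$ does not depend on the sample. We work on this event.

Set $\omega=C_1\sqrt{T/m}$, with $C_1\ge1$ so large that $7\sqrt{TR_0}\le\omega\sqrt m$. In both parts, the assumptions give $m^{-1/2}\le\omega\le1$.

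**Part (a).** Call an input *bad* if the conclusion of Proposition 1(ii) fails for it. The total weight of the bad inputs has expectation at most $Cm^{-2}$. It is therefore at most $1/m$ with probability at least $1-C/m$. Use (3.1) at the good inputs and Proposition 1(i) at the bad ones. For $\|v\|\le\omega\sqrt m$, this gives

$$\|J(v)-J_0\|^2\le\sum_i\pi_i\|\nabla_\theta f(x_i;\theta_0+v)-\nabla_\theta f(x_i;\theta_0)\|^2\le C\omega^{2/3}\log m .$$

So the model is near-linear with $\gamma=C(T/m)^{1/6}\sqrt{\log m}$, and we may take $\Lambda=C$. Then $\kappa\le C\xi\le1/8$. Theorem 1 with $s=1$, applied at each time $t\le T$, gives both bounds.

**Part (b).** Take $x_1=\varepsilon e_1$ with label $1$ and $x_2=0$ with label $0$, with equal weights. Here $\varepsilon=A/T$, and the constant $A\ge1$ is chosen below. For $m\ge C$ we have $\varepsilon\le1$. Since $T\le cm$ with $c$ small, Proposition 2 holds with probability at least $1-\nu/4$.

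*The linearized model separates the inputs.* Its loss satisfies

$$\dot{\bar R}_t=-\langle\bar u_t,K_0\bar u_t\rangle\le-c\varepsilon\|\bar u_t\|^2 .$$

For either loss, $\bar R_t\ge1/32$ implies $\|\bar u_t\|\ge c$. So $\bar R_T\ge1/32$ would give $cA\le R_0\le C$, which is false once $A$ is large. Hence $\bar R_T<1/32$.

The mean absolute residual at time $T$ is then at most $1/4$. For the square loss this follows from $\|\bar u_T\|^2=2\bar R_T$. For cross-entropy, each absolute residual is at most the corresponding loss. Therefore

$$p(\bar f_{T,1})-p(\bar f_{T,2})\ge1/2 .$$

*The network does not separate them.* By (2.1), $\|v_T\|\le\omega\sqrt m$. Cover the segment $[x_2,x_1]$ by at most $\sqrt m+1$ balls of radius $\omega$ centered on it. With probability at least $1-Cm^{-3/2}$, estimate (3.2) holds on all of them. Integrating along the segment gives

$$|f_{T,1}-f_{T,2}|\le C\varepsilon\sqrt m\,\omega^{2/3}\log m\le C\,m^{1/6}T^{-2/3}\log m\le1/4,$$

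where the last step uses the lower bound on $T$.

Since $p$ is $1$-Lipschitz, the last two displays show that the mean of $|p(f_{T,i})-p(\bar f_{T,i})|$ over the two samples is at least $1/8$. Hence $\|u_T-\bar u_T\|\ge1/8$. As $\beta\le1$, inequality (A.1) gives $D_T\ge1/128$. ∎
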